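# Tight Generalization Bounds for Generating Projections of Linear Programming Problems with Fully-Connected and Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many training instances are needed for uniform convergence when a neural network generates projection matrices for linear programming problems (LPs). For LPs with $M$ constraints reduced to $K$ variables, the bound of Iwata & Sakaue (2025) charges about $K\log M$ instances to every network parameter, and it covers only fully-connected networks. We show that this factor can be replaced by $\log\alpha$, where $\alpha$ is the asymmetry of the feasible region around the origin. For packing LPs with softmax projections, the factor disappears. No assumption is made on the weights or on the conditioning of the generated matrices. The results also hold for the permutation equivariant model, whose analysis was left open, and its sample size is logarithmic in the LP size. Under mild conditions on the network shape, we prove matching lower bounds for both architectures and every $\alpha$. In particular, we obtain the pseudo-dimension of both models up to a constant factor.

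## 1. Introduction

Linear programming problems (LPs) with many variables often have to be solved repeatedly on related data. Projection reduces this cost by restricting the $N$ variables to a $K$-dimensional subspace, and the recovered solution remains feasible. Sakaue & Oki (2024) learned one subspace from past instances. Iwata & Sakaue (2025) trained a permutation equivariant network that generates a different subspace for each instance.

Their guarantee, Theorem 5.1 of that paper, concerns a fully-connected ReLU network with $W$ parameters, $L$ hidden layers, and $U$ hidden units. For LPs with $M$ constraints, it bounds the pseudo-dimension of the resulting objective values by
$$O\big(WL\log(U+NK)+WK\log(LMK)\big).\tag{1}$$
Although this establishes generalization, it leaves three questions. First, the second term comes from enumerating exponentially many bases of the projected LP, and it is unclear when that price must be paid. Second, a fully-connected network has $W\ge MN$, and the bound does not cover the much smaller equivariant model. Third, no matching lower bound is known.

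To answer these questions, we approximate the generated subspace in coordinates adapted to each LP instead of identifying an optimal basis. Suppose that $-\mathbf x/\alpha$ is feasible whenever $\mathbf x$ is, where $\alpha=\infty$ imposes no restriction. For $K\le M$ and networks of width $H$, the sample size at a fixed small accuracy is then
$$\begin{aligned}
\text{fully-connected:}\quad&\Theta\Big(WL\log H+W\log N+W\min\Big\{K\log\tfrac{2M}{K},\ \log\alpha\Big\}\Big),\\
\text{equivariant:}\quad&\Theta\Big(WL\log(MNH)+W\min\Big\{K\log\tfrac{2M}{K},\ \log\alpha\Big\}\Big),
\end{aligned}$$
under the shape conditions of Theorem 5.4. In the second line, $W$ does not depend on $M$ or $N$. Thus the term $WK\log(2M/K)$ is needed only for exponentially asymmetric LPs.

We make four contributions. 1) We prove generalization bounds without the factor $K\log M$ for LPs of bounded asymmetry and for packing LPs. 2) We give a one-sided guarantee for arbitrary distributions, in which $\alpha$ can be read off the training solutions. 3) We bound the pseudo-dimension of the equivariant model and sharpen both terms of Eq. (1). 4) We prove lower bounds that match the pseudo-dimension and uniform convergence bounds up to absolute constants.

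## 2. Related Work

For a shared projection matrix, Sakaue & Oki (2024) proved pseudo-dimension bounds of $O(NK^2\log(MK))$ and $\Omega(NK)$. Iwata & Sakaue (2025) derived Eq. (1) by combining this analysis with that of Cheng et al. (2024). Nguyen & Nguyen (2026a) obtained $O(NK\min\{M,K\log M\})$ for convex quadratic programs and extended their analysis to fully-connected generators. These upper bounds all enumerate bases or active sets.

Iwata & Futami (2025) avoid enumeration through a Lipschitz argument, which is the closest in spirit to our Theorem 5.2. They require a strongly convex objective and a lower bound on the singular values of every generated matrix. Their estimate for fully-connected networks has an additional factor $NK$. Nguyen & Nguyen (2026b) give tight bounds for general piecewise polynomial tuning problems, but those lower bounds do not concern projection generators. Ye et al. (2026) use sample compression to analyze a particular algorithm for learning LP representations, whereas our bounds hold uniformly over all networks.

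We use the layerwise partition and the bit extraction method of Bartlett et al. (1998; 2019). Our factor $L\log(MN)$ is analogous to the dependence on sequence length established for transformers by Yang et al. (2026). Low-degree descriptions of orthogonal projectors were used in data-driven linear algebra by Bartlett et al. (2022) and Sakaue & Oki (2023), the latter through the formula of Decell (1965). The reciprocal of the smallest valid $\alpha$ is Minkowski's measure of symmetry about the origin (Belloni & Freund, 2008). Our hard LPs draw on small polytopes with exponentially large shadows (Amenta & Ziegler, 1999; Ben-Tal & Nemirovski, 2001).

## 3. Preliminaries

Logarithms are to base two, $[n]=\{1,\dots,n\}$, and
$$\operatorname{clip}(z)=\operatorname{ReLU}(z)-\operatorname{ReLU}(z-1)\in[0,1].$$
An instance $\boldsymbol\pi=(\mathbf c,\mathbf A,\mathbf b)$ with $\mathbf A\in\mathbb R^{M\times N}$ asks to maximize $\mathbf c^\top\mathbf x$ subject to $\mathbf{Ax}\le\mathbf b$. Let $\Pi$ be the set of instances with $\mathbf b\ge\mathbf 0$ and optimal value at most $B$. For $K\le N$ and $\mathbf P\in\mathbb R^{N\times K}$, the score is
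$$u(\mathbf P,\boldsymbol\pi)=\max\{\mathbf c^\top\mathbf{Py}\mid\mathbf{APy}\le\mathbf b\}\in[0,B].$$

For $\alpha\ge1$, we call $\boldsymbol\pi$ *$\alpha$-central* if $\mathbf{Ax}\le\mathbf b$ implies $\mathbf{Ax}\ge-\alpha\mathbf b$. For example, this holds if, in some norm, the feasible region lies between origin-centered balls of radii $r$ and $\alpha r$. The property is unchanged by invertible linear changes of variables. Let $\Pi_\alpha\subseteq\Pi$ be the set of $\alpha$-central instances, and let $\Pi_\infty=\Pi$. For finite $\alpha$, we also define
$$u_\alpha(\mathbf P,\boldsymbol\pi)=\max\{\mathbf c^\top\mathbf{Py}\mid-\alpha\mathbf b\le\mathbf{APy}\le\mathbf b\}.$$
Then $u_\alpha\le u$ on $\Pi$, with equality on $\Pi_\alpha$.

## 4. Models

A network with parameters $\boldsymbol\theta\in\mathbb R^W$ maps $\boldsymbol\pi$ to a matrix $\mathbf Z_{\boldsymbol\theta}(\boldsymbol\pi)\in\mathbb R^{N\times K}$, which is then converted into a projection matrix. Both architectures and both conversions are taken from Iwata & Sakaue (2025).

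### 4.1. Architectures

The fully-connected model (FC) applies $L$ hidden ReLU layers, with $U$ units in total, to the entries of $\boldsymbol\pi$. A linear map then produces $\mathbf Z$.

The equivariant model (EQ) keeps three streams of embeddings, initialized by $\mathbf z^{\rm c}_n=c_n$, $\mathbf z^{\rm A}_{mn}=A_{mn}$, and $\mathbf z^{\rm b}_m=b_m$. Each of its $L$ layers performs the simultaneous update
$$\begin{aligned}
\mathbf z^{\rm A}_{mn}&\leftarrow\operatorname{ReLU}\big(T^{\rm A}(\mathbf z^{\rm c}_n,\ \mathbf z^{\rm A}_{mn},\ \operatorname{avg}_{m'}\mathbf z^{\rm A}_{m'n},\ \operatorname{avg}_{n'}\mathbf z^{\rm A}_{mn'},\ \mathbf z^{\rm b}_m)\big),\\
\mathbf z^{\rm b}_m&\leftarrow\operatorname{ReLU}\big(T^{\rm b}(\operatorname{avg}_n\mathbf z^{\rm A}_{mn},\ \mathbf z^{\rm b}_m,\ \operatorname{avg}_{m'}\mathbf z^{\rm b}_{m'})\big),\\
\mathbf z^{\rm c}_n&\leftarrow\operatorname{ReLU}\big(T^{\rm c}(\mathbf z^{\rm c}_n,\ \operatorname{avg}_{n'}\mathbf z^{\rm c}_{n'},\ \operatorname{avg}_m\mathbf z^{\rm A}_{mn})\big),
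\end{aligned}$$
where $T^{\rm A},T^{\rm b},T^{\rm c}$ are layer-specific affine maps into $\mathbb R^H$. Row $n$ of $\mathbf Z$ is $g(\mathbf z^{\rm c}_n,\max_m\mathbf z^{\rm A}_{mn})$. Here $g$ is a ReLU network with a fixed positive number of hidden layers of width $H$. Hence $W=\Theta(LH^2+HK)$.

### 4.2. Outputs

For general LPs, the projection matrix is $f_{\boldsymbol\theta}(\boldsymbol\pi)=2\operatorname{clip}(\mathbf Z_{\boldsymbol\theta}(\boldsymbol\pi))-1$, computed entrywise. This is the setting of Eq. (1).

For packing LPs, we use the softmax conversion from their implementation. Let $\Pi_+$ consist of the instances with $\mathbf c,\mathbf A,\mathbf b\ge0$ and $\max\{\mathbf c^\top\mathbf x\mid\mathbf{Ax}\le\mathbf b,\ \mathbf x\ge\mathbf 0\}\le B$. Define
$$u_+(\mathbf Z,\boldsymbol\pi)=\max\{\mathbf c^\top\mathbf{Py}\mid\mathbf{APy}\le\mathbf b,\ \mathbf y\ge\mathbf 0\},\qquad P_{nk}=\frac{\exp Z_{nk}}{\sum_{n'}\exp Z_{n'k}}.$$

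## 5. Theoretical Analysis

### 5.1. Settings

For either architecture, let $\mathcal F_\alpha$ be the class of functions $u(f_{\boldsymbol\theta}(\cdot),\cdot)$ on $\Pi_\alpha$, and let $\mathcal F_+$ be the class of functions $u_+(\mathbf Z_{\boldsymbol\theta}(\cdot),\cdot)$ on $\Pi_+$. In both, $\boldsymbol\theta$ ranges over all of $\mathbb R^W$. Eq. (1) concerns $\mathcal F_\infty$ for FC.

The pseudo-dimension $\operatorname{Pdim}(\mathcal F)$ is the largest $D$ for which there are instances $\boldsymbol\pi_d$ and thresholds $s_d$ such that the tests $F(\boldsymbol\pi_d)\ge s_d$, $d\in[D]$, take all $2^D$ outcomes as $F$ ranges over $\mathcal F$. The worst-case generalization gap is
$$\operatorname{Gap}_D(\mathcal F)=\sup_{\mathcal D}\ \mathbb E_{\boldsymbol\pi_1,\dots,\boldsymbol\pi_D\sim\mathcal D}\ \sup_{F\in\mathcal F}\Big|\frac1D\sum_{d=1}^DF(\boldsymbol\pi_d)-\mathbb E_{\mathcal D}F\Big|,$$
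where the sample is i.i.d. With $\bar K=\min\{K,M\}$, put
$$\kappa=\bar K\log\frac{2M}{\bar K},\qquad
\Lambda=\begin{cases}L\log(2U)+\log N&\text{for FC},\\ L\log(2MNHL)&\text{for EQ}.\end{cases}$$

### 5.2. Generalization Bounds

We begin with the pseudo-dimension.

**Theorem 5.1.** *For both FC and EQ, $\operatorname{Pdim}(\mathcal F_\infty)=O(W\Lambda+W\kappa)$.*

For FC, this removes the factor $L$ from the term $WL\log N$ in Eq. (1), and it replaces $K\log(LMK)$ by $\kappa$. For EQ, the bound is logarithmic in $M$ and $N$. Our main upper bound shows that the generalization gap can be much smaller than the pseudo-dimension suggests.

**Theorem 5.2.** *For both FC and EQ, every $\alpha\in[1,\infty]$, and every $D\ge1$,*
$$\operatorname{Gap}_D(\mathcal F_\alpha)=O\Bigg(B\sqrt{\frac{W(\Lambda+\min\{\kappa,\log\alpha\})}{D}}\Bigg),\qquad
\operatorname{Gap}_D(\mathcal F_+)=O\Bigg(B\sqrt{\frac{W\Lambda}{D}}\Bigg).$$

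By McDiarmid's inequality, uniform error $\varepsilon$ on $\Pi_\alpha$ is therefore achieved with probability $1-\delta$ from
$$D=O\Big(\frac{B^2}{\varepsilon^2}\Big(W\Lambda+W\min\{\kappa,\log\alpha\}+\log\frac1\delta\Big)\Big)$$
instances. If $\alpha$ is polynomial in $N$, the second term is absorbed by the first.

Centrality is not needed to certify that test performance is high.

**Corollary 5.3.** *Consider FC or EQ and any distribution $\mathcal D$ on $\Pi$. With probability at least $1-\delta$, simultaneously for all $\boldsymbol\theta$ and all finite $\alpha\ge1$,*
$$\mathbb E_{\mathcal D}\,u(f_{\boldsymbol\theta}(\boldsymbol\pi),\boldsymbol\pi)\ge\frac1D\sum_{d=1}^Du_\alpha(f_{\boldsymbol\theta}(\boldsymbol\pi_d),\boldsymbol\pi_d)-O\Bigg(B\sqrt{\frac{W(\Lambda+\log\alpha)+\log(1/\delta)}{D}}\Bigg).$$

Suppose that the training instances have $\mathbf b_d>\mathbf 0$, and let $\mathbf x_d$ be their recovered solutions. We may then choose $\alpha=\max\{1,\max_{d,m}(-\mathbf A_d\mathbf x_d)_m/b_{d,m}\}$ after training. With this choice, the average on the right is the ordinary training score.

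The proofs are in Appendix A. They also apply with leaky ReLUs, with residual connections, and, for EQ, when $M$ and $N$ are only upper bounds on the instance sizes.

### 5.3. Lower Bounds

The next theorem shows that every term in Theorems 5.1 and 5.2 is necessary.

**Theorem 5.4.** *Suppose that $K\le\min\{M,N\}$ and that $K,H,L$ exceed a sufficiently large absolute constant. For FC, suppose that all hidden layers have width $H\ge L$. For EQ, suppose that $K\le LH$ and $L\le MNH$. Then*
$$\operatorname{Pdim}(\mathcal F_\infty)=\Theta(W\Lambda+W\kappa),$$
*and, for every $\alpha\in[1,\infty]$ and $D\ge1$,*
$$\begin{aligned}
\operatorname{Gap}_D(\mathcal F_\alpha)&=\Theta\Bigg(B\min\Bigg\{1,\sqrt{\frac{W(\Lambda+\min\{\kappa,\log\alpha\})}{D}}\Bigg\}\Bigg),\\
\operatorname{Gap}_D(\mathcal F_+)&=\Theta\Bigg(B\min\Bigg\{1,\sqrt{\frac{W\Lambda}{D}}\Bigg\}\Bigg).
\end{aligned}$$

Appendix B contains the proof. The condition $K\le LH$ says that the output layer does not dominate the parameter count of EQ. The construction stores $\Omega(W)$ binary words in the weights and lets each instance read one bit. The network can read words of length $\Omega(\Lambda)$, and the projected LP can read words of length $\Omega(\min\{\kappa,\log\alpha\})$.

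In particular, although the parameter count of EQ does not depend on the LP size, its worst-case sample size does, even for packing LPs.

## 6. Conclusion

We characterized uniform convergence for fully-connected and equivariant projection generators. Solving the projected LP adds $\min\{\kappa,\log\alpha\}$ to the statistical cost of each parameter, and it adds nothing beyond $\Lambda$ for packing LPs with softmax projections. Our lower bounds use unrestricted weights and concern uniform convergence, so particular training algorithms may do better. Our upper bounds do not cover layer normalization, which Iwata & Sakaue (2025) use in their experiments. We leave these two directions open.

## References

Amenta, N. and Ziegler, G. M. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223, 1999.

Bartlett, P. L., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8), 1998.

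Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63), 2019.

Bartlett, P. L., Indyk, P., and Wagner, T. Generalization bounds for data-driven numerical linear algebra. In *COLT*, 2022.

Belloni, A. and Freund, R. M. On the symmetry function of a convex set. *Mathematical Programming*, 111, 2008.

Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 2001.

Cheng, H., Khalife, S., Fiedorowicz, B., and Basu, A. Sample complexity of algorithm selection using neural networks and its applications to branch-and-cut. In *NeurIPS*, 2024.

Decell, H. P. An application of the Cayley–Hamilton theorem to generalized matrix inversion. *SIAM Review*, 7(4), 1965.

Dudley, R. M. Central limit theorems for empirical measures. *Annals of Probability*, 6(6), 1978.

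Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Iwata, T. and Futami, F. Data-driven projection generation for efficiently solving heterogeneous quadratic programming problems. arXiv:2510.26061, 2025.

Iwata, T. and Sakaue, S. Learning to generate projections for reducing dimensionality of heterogeneous linear programming problems. In *ICML*, 2025.

Nguyen, A. T. and Nguyen, V. A. Provably data-driven projection method for quadratic programming. In *AAAI*, 2026a. arXiv:2509.04524.

Nguyen, A. T. and Nguyen, V. A. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026b.

Sakaue, S. and Oki, T. Improved generalization bound and learning of sparsity patterns for data-driven low-rank approximation. In *AISTATS*, 2023.

Sakaue, S. and Oki, T. Generalization bound and learning methods for data-driven projections in linear programming. In *NeurIPS*, 2024.

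van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Yang, C., Srebro, N., and Li, Z. Tight sample complexity of transformers. arXiv:2606.09731, 2026.

Ye, Y., Amin, S., and Ozdaglar, A. Learning decision-sufficient representations for linear optimization. arXiv:2603.18551, 2026.

## A. Proofs of the Generalization Bounds

In both appendices we take $B=1$. This loses no generality, because a rescaling of $\mathbf c$ can be undone in the first layer. We use two published results.

**Warren's bound** (Goldberg & Jerrum, 1995, Corollary 2.1). For $s\ge W$, a list of $s$ polynomials of degree at most $\Delta\ge1$ in $W$ variables has at most $(8es\Delta/W)^W$ sign vectors in $\{-,0,+\}^s$.

**Entropy bound** (van der Vaart & Wellner, 1996, Theorem 2.14.1). Let $\mathcal F$ take values in $[0,1]$. Suppose that its $L_2(\mu)$ covering number at radius $\gamma$ is at most $\mathcal N(\gamma)$ for every finitely supported probability measure $\mu$. Then
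$$\operatorname{Gap}_D(\mathcal F)=O\Big(D^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(\gamma)}\,d\gamma\Big).$$

### A.1. Neural Networks

**Lemma A.1.** *Given $D\ge W$ instances, $\mathbb R^W$ can be partitioned into $2^{O(W(L\log(2D/W)+\Lambda))}$ cells such that, on each cell, all entries of $\mathbf Z_{\boldsymbol\theta}(\boldsymbol\pi_d)$ and $f_{\boldsymbol\theta}(\boldsymbol\pi_d)$ are polynomials in $\boldsymbol\theta$ of degree $O(L)$.*

*Proof.* We refine the partition at each of the $O(L)$ nonlinear stages. Suppose that the inputs of a stage are polynomials on a cell. The branches taken at this stage are determined by the signs of at most $V$ polynomials per instance, where

- $V=U$ for a hidden layer of FC;
- $V=3MNH$ for a hidden layer of EQ or of $g$;
- $V=M^2NH$ for max pooling;
- $V=2NK$ for the final clipping.

Once these signs are fixed, the outputs are polynomials. Averaging does not increase the degree, and an affine layer increases it by at most one. By Warren's bound, the stage splits each cell into at most $(O(DVL/W))^W$ parts. Multiplying over the stages proves the claim, using $K\le N$ and, for FC, $L\le U$. ∎

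We say that a score $v(\mathbf X,\boldsymbol\pi)\in[0,1]$ has *cost* $R\ge1$ if the following holds. For every $\boldsymbol\pi$ and $\gamma\in(0,1]$, there are at most $2^R/\gamma$ polynomials in the matrix $\mathbf X$, of degree at most $2^R$, such that any two matrices with the same sign vector have scores within $\gamma$.

**Lemma A.2.** *Let $v$ have cost $R$, and let $\mathbf X_{\boldsymbol\theta}$ be $\mathbf Z_{\boldsymbol\theta}$ or $f_{\boldsymbol\theta}$. The class of functions $v(\mathbf X_{\boldsymbol\theta}(\cdot),\cdot)$ has $\operatorname{Gap}_D=O(\sqrt{W(\Lambda+R)/D})$.*

*Proof.* Fix any $D'\ge W$ instances. On each cell of Lemma A.1, substitute the network outputs into the polynomials for accuracy $\gamma/2$ and apply Warren's bound. This partitions $\mathbb R^W$ into
$$2^{O(W(L\log(2D'/W)+\Lambda+R+\log(1/\gamma)))}\tag{2}$$
parts, on each of which each of the $D'$ scores varies by at most $\gamma/2$.

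We remove the dependence on $D'$ by the subsampling argument of Dudley (1978). Let $F_1,\dots,F_m$, $m\ge2$, be members of the class at pairwise $L_2(\mu)$ distance greater than $\gamma$. Since $|F_i-F_j|\le1$, we have $\mu(|F_i-F_j|>\gamma/2)\ge3\gamma^2/4$ for $i\ne j$. Draw $D'=W+\lceil3\gamma^{-2}\ln m\rceil$ instances from $\mu$. The probability that some pair is within $\gamma/2$ on all of them is at most $m^2\exp(-3\gamma^2D'/4)<1$. Hence $m$ is at most the quantity in Eq. (2).

With $x=(\log m)/W$, this reads
$$x=O\big(L\log(2+x)+L\log(2/\gamma)+\Lambda+R\big).$$
An inequality $x\le CL\log(2+x)+y$, with $C$ constant and $y\ge0$, implies $x=O(L\log(2L)+y)$. Since $L\log(2L)\le\Lambda$, we obtain $\log m=O(W(\Lambda+R)\log(2/\gamma))$. A maximal separated set is a cover, so the entropy bound completes the proof. ∎

### A.2. Costs of the Scores

**Lemma A.3.** *For fixed $\boldsymbol\pi\in\Pi$ and $s\in\mathbb R$, whether $u(\mathbf P,\boldsymbol\pi)\le s$ is determined by the signs of $(K+3)2^{O(\kappa)}$ polynomials in $\mathbf P$ of degree at most $2K+4$. Consequently, $u$ has cost $O(\kappa+\log N)$.*

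*Proof.* Let $\mathbf a_m^\top$ be row $m$ of $\mathbf A$. By LP duality, $u\le s$ if and only if $\mathbf v=(\mathbf P^\top\mathbf c,s)$ lies in the cone generated by $(\mathbf 0,1)$ and the vectors $(\mathbf P^\top\mathbf a_m,b_m)$. By Carathéodory's theorem, this holds if and only if some matrix $\mathbf G$, whose columns are at most $K+1$ of these generators, satisfies
$$\det(\mathbf G^\top\mathbf G)>0,\qquad\det([\mathbf G,\mathbf v]^\top[\mathbf G,\mathbf v])=0,\qquad\operatorname{adj}(\mathbf G^\top\mathbf G)\mathbf G^\top\mathbf v\ge\mathbf 0.$$
The empty choice covers $\mathbf v=\mathbf 0$. There are at most $(e(M+1)/(\bar K+1))^{\bar K+1}=2^{O(\kappa)}$ choices of $\mathbf G$. For the cost, use all thresholds $s\in\gamma\mathbb Z\cap[0,1]$. ∎

The score $u_\alpha$ can be discontinuous in $\mathbf P$. The next proof shows that it is nevertheless Lipschitz in a suitable orthogonal projector, which is a piecewise rational function of $\mathbf P$ with few pieces and low degree.

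**Lemma A.4.** *On $\Pi$, the score $u_\alpha$ has cost $O(\log(2N\alpha))$.*

*Proof.* **Coordinates.** Let $\mathbf E$ consist of the rows of $\mathbf A$ with $b_m=0$, and define the seminorm
$$\|\mathbf x\|=\max_{m:\,b_m>0}|\mathbf a_m^\top\mathbf x|/b_m,$$
where an empty maximum is zero. If $\mathbf x\in\ker\mathbf E$ and $\|\mathbf x\|\le1$, then both $\mathbf x$ and $-\mathbf x$ are feasible. Hence
$$|\mathbf c^\top\mathbf x|\le\|\mathbf x\|\qquad\text{for }\mathbf x\in\ker\mathbf E.\tag{3}$$
Every $\mathbf x$ with $-\alpha\mathbf b\le\mathbf{Ax}\le\mathbf b$ lies in $\ker\mathbf E$ and has $\|\mathbf x\|\le\alpha$. If the seminorm vanishes identically, then $u_\alpha=0$ and we are done.

Otherwise, among the rows $\mathbf a_m^\top/b_m$ with $b_m>0$, choose a basis of their span with maximum volume, and stack it into a matrix $\mathbf T$. It has at most $N$ rows. By Cramer's rule, each row $\mathbf a_m^\top/b_m$ is a combination of the rows of $\mathbf T$ with coefficients in $[-1,1]$. Thus
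$$\|\mathbf{Tx}\|_\infty\le\|\mathbf x\|\le N\|\mathbf{Tx}\|_\infty.\tag{4}$$
Let $\mathbf Q(\mathbf P)$ be the orthogonal projector onto $\mathbf T(\operatorname{Im}\mathbf P\cap\ker\mathbf E)$.

**Stability.** Put $\eta=\gamma/(2N^2\alpha)$, and suppose that $\mathbf Q(\mathbf P)$ and $\mathbf Q(\mathbf P')$ differ by at most $\eta$ entrywise. Let $\mathbf x\in\operatorname{Im}\mathbf P$ attain $u_\alpha(\mathbf P,\boldsymbol\pi)$. Choose $\mathbf x'\in\operatorname{Im}\mathbf P'\cap\ker\mathbf E$ with $\mathbf{Tx}'=\mathbf Q(\mathbf P')\mathbf{Tx}$. Since $\mathbf{Tx}=\mathbf Q(\mathbf P)\mathbf{Tx}$, Eq. (4) gives $\|\mathbf x'-\mathbf x\|\le N^2\eta\alpha=\gamma/2$. Therefore
$$-(\alpha+\gamma/2)\mathbf b\le\mathbf{Ax}'\le(1+\gamma/2)\mathbf b,$$
and $\mathbf x'/(1+\gamma/2)$ satisfies the two-sided constraints. By Eq. (3) and $u_\alpha\le1$,
$$u_\alpha(\mathbf P',\boldsymbol\pi)\ge\frac{u_\alpha(\mathbf P,\boldsymbol\pi)-\gamma/2}{1+\gamma/2}\ge u_\alpha(\mathbf P,\boldsymbol\pi)-\gamma.\tag{5}$$
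By symmetry, the two scores are within $\gamma$.

**Polynomials.** For a positive semidefinite matrix $\mathbf G$, let $e_i(\mathbf G)$ be the $i$th elementary symmetric function of its eigenvalues, with $e_0=1$. This is a polynomial of degree at most $i$ in $\mathbf G$. The rank of $\mathbf G$ is the largest $r$ with $e_r(\mathbf G)>0$. For this $r$,
$$\Phi_r(\mathbf G):=\sum_{i=0}^re_{r-i}(\mathbf G)(-\mathbf G)^i=\prod_{\lambda\ne0}(\lambda\mathbf I-\mathbf G),$$
where the product runs over the nonzero eigenvalues with multiplicity. Hence $\Phi_r(\mathbf G)/e_r(\mathbf G)$ is the orthogonal projector onto $\ker\mathbf G$.

Now set
$$\mathbf G=(\mathbf{EP})^\top\mathbf{EP},\qquad\mathbf Y_r=\mathbf{TP}\,\Phi_r(\mathbf G),\qquad\mathbf G_r=\mathbf Y_r\mathbf Y_r^\top.$$
If $r=\operatorname{rank}\mathbf G$, then $\operatorname{Im}\mathbf Y_r=\mathbf T(\operatorname{Im}\mathbf P\cap\ker\mathbf E)$. If also $r'=\operatorname{rank}\mathbf G_r$, then
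$$\mathbf I-\mathbf Q(\mathbf P)=\Phi_{r'}(\mathbf G_r)/e_{r'}(\mathbf G_r).$$
Take the polynomials
$$e_r(\mathbf G),\qquad e_{r'}(\mathbf G_r),\qquad\Phi_{r'}(\mathbf G_r)_{ij}-s\,e_{r'}(\mathbf G_r)$$
for all $0\le r,r'\le N$, all $i,j$, and all $s\in\eta\mathbb Z\cap[-1,1]$. There are $O(N^6\alpha/\gamma)$ of them, each of degree at most $6N^2$. Their signs determine both ranks and locate every entry of $\mathbf Q(\mathbf P)$ in an interval of length at most $\eta$. Eq. (5) completes the proof. ∎

**Lemma A.5.** *On $\Pi_+$, the score $u_+$ has cost $O(\log(2N))$.*

*Proof.* The softmax matrix is entrywise positive, so $u_+=0$ if a nonzero row has $b_m=0$. Otherwise, delete the zero rows and scale the others so that $\mathbf b=\mathbf 1$. Let $\omega_n=\max_mA_{mn}$, or zero if no row remains. Since the optimal value is at most one, $c_n\le\omega_n$. Variables with $\omega_n=0$ thus affect neither the objective nor the constraints, and we delete them. If none remains, then $u_+=0$.

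Rescaling the variables and the columns gives
$$u_+=\max\{\tilde{\mathbf c}^\top\tilde{\mathbf P}\mathbf y\mid\tilde{\mathbf A}\tilde{\mathbf P}\mathbf y\le\mathbf 1,\ \mathbf y\ge\mathbf 0\},\qquad
\tilde P_{nk}=\frac{\omega_n\exp Z_{nk}}{\max_{n'}\omega_{n'}\exp Z_{n'k}},$$
where $\tilde c_n=c_n/\omega_n$ and $\tilde A_{mn}=A_{mn}/\omega_n$ lie in $[0,1]$. Every column of $\tilde{\mathbf P}$ and of $\tilde{\mathbf A}$ contains a one, so every feasible $\mathbf y$ satisfies $\mathbf y\le\mathbf 1$.

Changing the entries of $\tilde{\mathbf P}$ by at most $\eta=\gamma/(2NK)$ therefore changes the objective and each constraint at such a $\mathbf y$ by at most $\gamma/2$. As in Eq. (5), the score changes by at most $\gamma$.

Finally, for $s\in\eta\mathbb Z\cap(0,1]$, we have $\tilde P_{nk}\ge s$ if and only if $Z_{nk}-Z_{n'k}-\ln(s\omega_{n'}/\omega_n)\ge0$ for all $n'$. The signs of these at most $N^2K/\eta$ affine functions of $\mathbf Z$ determine $\tilde{\mathbf P}$ to within $\eta$. ∎

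### A.3. Proofs of the Theorems

*Proof of Theorem 5.1.* Suppose that $D\ge W$ instances are shattered, and fix $2^D$ witnessing parameter vectors. After lowering the thresholds slightly, the same witnesses realize all outcomes of the strict tests $u>s_d$. Lemmas A.1 and A.3 and Warren's bound then give
$$D=O\big(W(L\log(2D/W)+\Lambda+\kappa)\big).$$
Solving as in Lemma A.2 yields $D=O(W(\Lambda+\kappa))$. ∎

*Proof of Theorem 5.2.* Apply Lemma A.2 with each of Lemmas A.3, A.4, and A.5. Use $u=u_\alpha$ on $\Pi_\alpha$ and $\log(2N)=O(\Lambda)$. ∎

*Proof of Corollary 5.3.* For each integer $j\ge0$, apply Lemmas A.2 and A.4 to $u_{2^j}$ on $\Pi$. Then apply McDiarmid's inequality with failure probability $\delta2^{-j-1}$. By a union bound, with probability at least $1-\delta$, the uniform deviation for $u_{2^j}$ is
$$O\Big(\sqrt{(W(\Lambda+j)+\log(1/\delta))/D}\Big)$$
for all $j$ at once. Take $j=\lceil\log\alpha\rceil$ and use $u\ge u_{2^j}\ge u_\alpha$. ∎

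## B. Proof of the Lower Bounds

We assume the hypotheses of Theorem 5.4, and $C$ denotes a sufficiently large absolute constant. A set of instances is *shattered with a margin* if, for every binary labeling, some $\boldsymbol\theta$ has score at least $3/4$ on the instances labeled one and at most $2/3$ on the others.

### B.1. Storing Words in the Network

Each construction uses finitely many instances and labelings. An instance has a *body* of at most $M/2$ constraints, followed by auxiliary constraints, and is padded to $M$ rows with copies of $0\le1$.

A *register* is a scalar given by an affine function of the units in the current layer. In EQ, it has the same value at all positions of the b-stream or of the c-stream. Each of these streams can apply fully-connected layers to registers, and a register can move between them through the A-stream in two layers. Any scalar, including the input $c_n$ or $b_m$ at a position, can be carried forward with two units, since $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$. A constant unit supplies biases for the output map.

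A *header* passes $O(1)$ integers to the network. For each integer, we append a zero row whose right-hand side is the integer plus an offset. FC reads this entry directly. For EQ, we choose the offsets so that the header entries lie in disjoint closed intervals above all other right-hand sides. For each interval, there is a continuous piecewise linear function with $O(1)$ pieces that subtracts the offset on that interval and vanishes on all other right-hand sides. Applying it in the b-stream, averaging, and multiplying by $M$ puts the integer in a register.

**Lemma B.1.** *There are $\Omega(W)$ addresses, each encodable in at most $M/4$ auxiliary rows, with the following property. For every assignment of pairs $(t,t')\in[0,1]^2$ to the addresses, at most $L/2$ layers of width $H/2$ put the pair assigned to the input address into registers. The auxiliary rows preserve $\alpha$-centrality or the packing form, as required. They can be chosen to preserve the scores of any finitely many bodies and outputs.*

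*Proof.* We retrieve $t$; a parallel copy retrieves $t'$. Let $h=\lfloor H/C\rfloor$. For $\mathbf v=(v_0,\dots,v_{h-1})\in[0,1]^h$ and an integer $j$, one layer with $4h$ units computes
$$\operatorname{sel}(\mathbf v,j)=\sum_{i=0}^{h-1}\big(\operatorname{clip}(v_i+j-i)-\operatorname{clip}(j-i)\big).$$
This equals $v_j$ if $0\le j<h$, and it equals zero if $\mathbf v=\mathbf 0$.

First, let the address be a header integer $0\le a<\lfloor L/C\rfloor h^2$. We use one block of two layers for each $0\le\ell<\lfloor L/C\rfloor$. With $a'=a-\ell h^2$, the first layer computes the indicators
$$I_i=\operatorname{clip}(a'-ih+1)-\operatorname{clip}(a'-(i+1)h+1),\qquad0\le i<h,$$
of the events $ih\le a'<(i+1)h$. The quantities $j=a'-h\sum_iiI_i$ and $v_k=\sum_it_{\ell h^2+ih+k}I_i$ are then registers. The second layer adds $\operatorname{sel}(\mathbf v,j)$ to an accumulator. The block containing $a$ contributes $t_a$, and all other blocks contribute zero. This gives $\Omega(LH^2)$ addresses using only a zero row. For EQ, this is $\Omega(W)$ because $K\le LH$.

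For FC, $W=O(LH^2+MNH)$ because $K\le M$. It therefore suffices to give a second scheme with $\Omega(MNH)$ addresses and use the larger of the two. Reserve $\lfloor M/10\rfloor$ pairs of rows. For the address $(m,n,j)$, pair $m$ states $\pm x_n\le\Gamma$, the other reserved rows are zero, and $0\le j<h$ is in the header. For packing LPs, the second row of the pair is also zero.

The first rows of the pairs form a one-hot encoding of $(m,n)$. Thus $v_k=t_{m,n,k}$ is linear in the input, and the first layer computes $\operatorname{sel}(\mathbf v,j)$. Symmetric pairs of constraints preserve centrality. The weights and the outputs do not depend on $\Gamma$, so we can choose $\Gamma$ large enough to retain one optimal solution for each of the finitely many bodies and outputs. ∎

Each of the next three constructions encodes a word of $S$ bits as a pair $(t,t')$. It also provides $S$ queries, each consisting of a body and possibly header integers. The score of query $i$ is at least $3/4$ if bit $i$ is one and at most $2/3$ otherwise. Combining every query with every address then gives $\Omega(WS)$ instances that are shattered with a margin.

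### B.2. Decoding by the Projected LP

**Lemma B.2.** *Let $r,J\ge1$ be integers and let $q=2^r$. Suppose that $2J+4\le K$, $7Jq\le M/2$, and $\alpha\ge2^{16rJ}$. For both architectures, $\mathcal F_\alpha$ shatters $\Omega(WrJ)$ instances with a margin.*

*Proof.* **Encoding.** Write a word of $rJ$ bits as digits $d_1,\dots,d_J\in\{0,\dots,q-1\}$. Put
$$\eta=\frac1{64q^2},\qquad\tau=\frac{\eta^J}{16},\qquad s_j^*=\sum_{i=j}^Jd_i(4q)^{j-i},\qquad a_j^*=2d_js_j^*-d_j^2.$$
Then $0\le s_j^*-d_j\le1/4$ and $d_j^2\le a_j^*\le q^2$. Also, $s_{j+1}^*=4q(s_j^*-d_j)$ for $j<J$. We store
$$t=s_1^*/q,\qquad t'=\sum_{j=1}^J\eta^j(2a_j^*-d_j),$$
both of which lie in $[0,1]$. The number $t'$ is a checksum that will force the LP to decode $t$ correctly.

**Projection matrix.** All bodies have $c_n=n$, so position $n$ of the c-stream can compute
$$h_n=\operatorname{ReLU}(t-|n-1|)+\operatorname{ReLU}(t'-|n-2|)+\operatorname{ReLU}(n-3).$$
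Thus $h_1=t$, $h_2=t'$, and $h_n=n-3$ for $n\ge3$. The network outputs $Z_{nk}=h_n-k+1$ for $k\le2J+1$ and $Z_{nk}=1$ otherwise. FC can also produce this output, since each entry is affine in $(t,t')$. For $\mathbf P=2\operatorname{clip}(\mathbf Z)-1$ and $\mathbf x=\mathbf{Py}$, we have
$$\frac{x_1-x_3}2=ty_1,\qquad\frac{x_2-x_3}2=t'y_1,\qquad\frac{x_{k+3}-x_{k+2}}2=y_k\quad(1\le k\le2J+1).$$

We now define linear forms in $\mathbf x$ that do not depend on the word. Let $w,a_1,a_1',\dots,a_J,a_J'$ be the forms $(x_{k+3}-x_{k+2})/2$ for $k=1,\dots,2J+1$, in that order. Set
$$s_1=\frac{q(x_1-x_3)}2,\qquad s_{j+1}=4q(s_j-a_j+a_j'),\qquad\chi=\frac{x_2-x_3}2,\qquad v=\mathbf c^\top\mathbf x.$$
On $\operatorname{Im}\mathbf P$, we have $s_1=s_1^*w$ and $\chi=t'w$. Moreover, $w$, the $a_j$, the $a_j'$, and $v$ can take arbitrary values there. Indeed, column $2J+2$ of $\mathbf P$ is the all-ones vector, which changes $v$ and none of the other forms.

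**Queries.** A query specifies an index $l\in[J]$ and one of the $r$ bit positions of a digit. For $j\in[J]$ and $0\le i<q$, let
$$\varphi_{ji}=2is_j-i^2w-a_j,\qquad\varphi'_{ji}=2i(s_j-w/2)-i^2w-a_j',\qquad\varphi_0=\sum_{j=1}^J\eta^j(a_j+a_j')-\chi.$$
The body imposes $|v|\le1$ and $-2q^2\le\varphi\le\tau$, where $\varphi$ ranges over

- the forms $\varphi_{ji}$, $\varphi'_{ji}$, and $\varphi_0$;
- the forms $v+2\varphi_{li}$ for those digits $i$ whose queried bit is zero.

There are $4Jq+q+4\le7Jq$ rows, and the optimal value is at most one. The body is $\alpha$-central because
$$2q^2/\tau\le(64q^2)^{J+1}\le q^{16J}\le\alpha.$$

**The queried bit of $d_l$ is one.** Take $w=v=1$, $a_j=a_j^*$, and $a_j'=a_j^*-d_j$. By induction $s_j=s_j^*$, and $\varphi_0=0$. We have
$$\varphi_{ji}=(s_j^*-d_j)^2-(s_j^*-i)^2,$$
and $\varphi'_{ji}$ is the same expression with $s_j^*-1/2$ in place of $s_j^*$. Since $d_j$ is a nearest integer to both numbers, these forms lie in $[-q^2,0]$. Every digit $i$ whose queried bit is zero differs from $d_l$. For such $i$, we get $\varphi_{li}\le1/16-9/16=-1/2$, so $v+2\varphi_{li}\in[-2q^2,0]$. The point is feasible, and the score is one.

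**The queried bit of $d_l$ is zero.** Take any feasible $\mathbf x\in\operatorname{Im}\mathbf P$. Define
$$\zeta_j=-\varphi_{j,d_j}\ge-\tau,\qquad\zeta_j'=-\varphi'_{j,d_j}\ge-\tau,\qquad\Delta_j=s_j-s_j^*w.$$
Substitution gives $\Delta_1=0$ and
$$\Delta_{j+1}=4q(\Delta_j-\zeta_j+\zeta_j'),\qquad a_j+a_j'-(2a_j^*-d_j)w=\zeta_j+\zeta_j'+4d_j\Delta_j.$$
Solving the recursion and using $\chi=t'w$, we obtain
$$\varphi_0=\sum_{j=1}^J\eta^j\big((1-\xi_j)\zeta_j+(1+\xi_j)\zeta_j'\big),\qquad\xi_j=\sum_{i=j+1}^J4d_i(4q\eta)^{i-j}.$$
Here $0\le\xi_j\le4q/(16q-1)\le1/2$. So all coefficients of the $\zeta_j$ and $\zeta_j'$ are at least $\eta^J/2$, and their sum is $2\sum_j\eta^j\le1$.

Adding $\tau$ to every $\zeta_j$ and $\zeta_j'$ makes all terms nonnegative and increases the sum by at most $\tau$. Since $\varphi_0\le\tau$, we get $(\eta^J/2)(\zeta_l+\tau)\le2\tau$, that is, $\zeta_l+\tau\le1/4$. The body contains the constraint $v+2\varphi_{l,d_l}\le\tau$. Hence $v\le\tau+2\zeta_l\le1/2$, and the score is at most $1/2$. ∎

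### B.3. Decoding by the Network

**Lemma B.3.** *Both $\mathcal F_1$ and $\mathcal F_+$ shatter with a margin $\Omega(WL\log H)$ instances for FC and $\Omega(WL\log(MNH))$ instances for EQ.*

*Proof.* All bodies have $c_n=n$. Let $F(n)\ge0$ be a function of $n$ and $O(1)$ registers that is computed by a ReLU network of constant size. We first show that $\sum_{n=1}^qF(n)$ can be computed in $O(1)$ layers in each of three cases.

1. If $q\le H/C$, either architecture can use $q$ parallel copies.
2. If $q\le N$, EQ can use the c-stream with tags $\nu=c_n$.
3. If $q\le M/4$, EQ can use the b-stream with tags $\nu=b_m-1$. In this case we add to the body zero rows with right-hand sides $2,\dots,q+1$. All other right-hand sides are one or, in the header, at least $q+2$.

In cases 2 and 3, every tag in $[q]$ occurs once, and all other tags are at distance at least one from $[1,q]$. Each position computes
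$$\operatorname{ReLU}\big(F(\nu)-\Gamma'\operatorname{ReLU}(1-\nu)-\Gamma'\operatorname{ReLU}(\nu-q)\big).$$
For sufficiently large $\Gamma'$, this vanishes at all other tags in the finitely many computations that occur. Averaging and rescaling gives the sum.

Let $q=2^r$ be the largest power of two allowed by an available case. Then $r=\Omega(\log H)$ for FC and $r=\Omega(\log(MNH))$ for EQ. Put $J=\lfloor L/C\rfloor$ and $Q=q^J$. We regard a word of $rJ$ bits as an integer $0\le X<Q$ and store $t=X/Q$. A query places $\mu\in\{1,2,4,\dots,q/2\}$ and $l\in[J]$ in the header.

For integers $0\le z<qQ$, we have
$$\mu X=\sum_{n=1}^q\operatorname{ReLU}\big(X-Q\operatorname{ReLU}(n-\mu)\big),\qquad z\bmod Q=z-Q\sum_{n=1}^q\operatorname{clip}(z-nQ+1).$$
In $O(J)$ layers, the network therefore computes $X_1=\mu X\bmod Q$ and $X_{j+1}=qX_j\bmod Q$, while accumulating
$$\beta=\sum_{j=1}^J\operatorname{ReLU}\big(\operatorname{clip}(X_j-Q/2+1)-|j-l|\big).$$
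This is the leading bit of $X_l$, which is bit number $r(l-1)+\log\mu+1$ of $X$, counted from the most significant end. The queries thus reach all $rJ$ bits. For large $C$, the computation fits in the layers left by Lemma B.1.

For $\mathcal F_1$, the body imposes $|\mathbf c^\top\mathbf x|\le1$, and the network outputs $Z_{nk}=(1+\beta)/2$. Every entry of $\mathbf P$ is then $\beta$, so the score is $\beta$.

For $\mathcal F_+$, the body imposes $N\sum_nx_n\le1$, and the network outputs $Z_{nk}=\Gamma'\operatorname{ReLU}(n-N+\beta)$. The score is $\sum_nnP_{n1}/N$. It equals $(N+1)/(2N)\le2/3$ if $\beta=0$, and it is at least $3/4$ for large $\Gamma'$ if $\beta=1$. ∎

**Lemma B.4.** *For FC, both $\mathcal F_1$ and $\mathcal F_+$ shatter $\Omega(W\log N)$ instances with a margin.*

*Proof.* Regard a word of $\lfloor\log N\rfloor$ bits as the binary expansion of $X-1$, where $X\in[N]$, and store $t=X/N$.

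For $\mathcal F_1$, output $Z_{nk}=X-n+1$. Each column of $\mathbf P$ is the vector $\mathbf p_X$ whose first $X$ entries are $1$ and whose other entries are $-1$. The vectors $\mathbf p_1,\dots,\mathbf p_N$ are linearly independent. For query $i$, we can therefore choose $\mathbf c$ such that $\mathbf c^\top\mathbf p_X$ is bit $i$ of $X-1$ for every $X$. With the body $|\mathbf c^\top\mathbf x|\le1$, the score is that bit.

For $\mathcal F_+$, output $Z_{nk}=\Gamma'(2nX-n^2)$. As $\Gamma'$ grows, the softmax concentrates on $n=X$. Let $c_n$ be bit $i$ of $n-1$, and impose $\sum_nx_n\le1$. For large $\Gamma'$, the score is within $1/4$ of $c_X$. ∎

### B.4. Proof of Theorem 5.4

*Proof.* The upper bounds follow from Theorems 5.1 and 5.2 and from $\operatorname{Gap}_D\le1$.

The shape conditions give $\Lambda=O(L\log H+\log N)$ for FC and $\Lambda=O(L\log(MNH))$ for EQ. By Lemmas B.3 and B.4 and the inclusion $\Pi_1\subseteq\Pi_\alpha$, both $\mathcal F_\alpha$ and $\mathcal F_+$ shatter $\Omega(W\Lambda)$ instances with a margin.

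If $\alpha<2^{16}$, this already accounts for the term $W\log\alpha$. Otherwise, let $\lambda=\lfloor(\log\alpha)/16\rfloor\in[1,\infty]$ and choose
$$r=\min\{\lfloor\log(2M/K)\rfloor,\lambda\},\qquad J=\min\{\lfloor K/28\rfloor,\lfloor\lambda/r\rfloor\}.$$
These satisfy the hypotheses of Lemma B.2, and $rJ=\Omega(\min\{\kappa,\log\alpha\})$. Taking the largest of the constructions, $\mathcal F_\alpha$ shatters $\Omega(W(\Lambda+\min\{\kappa,\log\alpha\}))$ instances with a margin. The case $\alpha=\infty$ proves the pseudo-dimension claim.

It remains to show that $m\ge2$ instances shattered with a margin force $\operatorname{Gap}_D=\Omega(\min\{1,\sqrt{m/D}\})$. Let $\mathcal D$ be uniform on these instances, and let $\hat p_i$ be their empirical frequencies. Consider the labeling that marks the instances with $\hat p_i>1/m$, and its complement. The signed deviations of the two corresponding networks differ by at least $\frac1{12}\sum_i|\hat p_i-1/m|$. The uniform deviation is therefore at least half of this quantity.

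The centered binomial variable $Y=D(\hat p_i-1/m)$ has variance $V\ge D/(2m)$ and fourth moment at most $3V^2+V$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{V^{3/2}}{(3V^2+V)^{1/2}}\ge\frac12\min\{V,\sqrt V\}.$$
Hence $\mathbb E\sum_i|\hat p_i-1/m|\ge\frac14\min\{1,\sqrt{m/D}\}$, which completes the proof. ∎
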